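# STAYING WITH A WINNER AT LONG HORIZONS FOR TWO DEPENDENT BERNOULLI ARMS WITH A LIPSCHITZ PRIOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-armed Bernoulli bandit with $n$ equally weighted stages is considered. The prior density is a positive Lipschitz function on the closed unit square, multiplied by one-variable factors comparable to beta densities. Nothing is assumed about the sign or size of the correlation between the arms. It is shown that, for each such prior and all sufficiently large $n$, every optimal strategy stays with a winner at every stage. The smoothness assumption is sharp on the Hölder scale: there is a positive density, Hölder continuous of every order less than one, for which the rule fails at infinitely many horizons.

*Key words and phrases.* Bernoulli bandits, dependent arms, stay with a winner, upper confidence bounds.

## 1. Introduction.

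A strategy *stays with a winner* if it never changes arms immediately after a success. Berry (1972) proved that this rule is optimal for two independent Bernoulli arms; see also Berry and Fristedt (1985) and, for exponential families, Yu (2011). It can fail for dependent arms [Bradt, Johnson and Karlin (1956)].

The results known for dependent arms impose a covariance inequality on every posterior distribution up to the horizon. Kolonko and Benzing (1985) treat $\operatorname{Cov}(\theta_1,\theta_2)\le0$. Samaranayake (1992) allows more general discounting and adds the case $\operatorname{Cov}(\theta_1,\theta_2)\ge\operatorname{Var}\theta_2$. The latter inequality forces $\operatorname{Var}\theta_2\le\operatorname{Var}\theta_1$, which fails for a continuous positive density once arm 1 alone has been observed long enough. At long horizons, therefore, neither result applies to any positively correlated prior with such a density. This paper replaces the covariance conditions by smoothness.

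The objective is to maximize the expected number of successes in $n$ stages. The prior distribution $G$ of the success probabilities $\theta=(\theta_1,\theta_2)$ has density proportional to

$$
w(\theta)\prod_{i=1}^2\theta_i^{a_i-1}(1-\theta_i)^{b_i-1},\qquad a_i,b_i>0, \tag{1.1}
$$

where

$$
\log w(\theta)=\zeta_1(\theta_1)+\zeta_2(\theta_2)+\ell(\theta_1,\theta_2), \tag{1.2}
$$

the $\zeta_i$ are bounded and measurable, and $\ell$ is Lipschitz on $[0,1]^2$. Call such a $G$ a *Lipschitz prior*. Nonsingular bivariate normal distributions truncated to the square are examples, whatever their correlation, and so are their finite mixtures. Lipschitz priors are thus weakly dense among all priors.

Theorem 6.1 shows that for each Lipschitz prior there is an $n_0$ such that, if $n\ge n_0$, every optimal strategy stays with a winner. The conclusion is exact. It covers the first stage, the last stage and every sequence of outcomes, however unlikely. Theorem 7.2 shows that "Lipschitz" cannot be weakened to "Hölder of every order less than one." No estimate of $n_0$ is attempted, and more arms and other discount sequences are not treated.

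Section 2 gives the recursion for the advantage of arm 1. Section 3 locates the boundary between the two arms approximately. Sections 4 and 5 turn this approximate information into an exact monotonicity property. The induction there is modeled on that of Berry (1972), but it compares $G$ with a product distribution that changes with the position. The two theorems are proved in Sections 6 and 7.

## 2. The advantage function.

Scale $w$ so that $1\le w\le C$. Sections 2 and 3 use no other property of $w$. Put $\delta=\theta_1-\theta_2$ and $a=\min(a_1,b_1,a_2,b_2,1)$.

DEFINITION 2.1. A *position* is $z=(s_1,f_1,s_2,f_2;m)$. Here $s_i-a_i$ and $f_i-b_i$ are the numbers of successes and failures on arm $i$, and $m=m(z)\ge1$ is the number of stages remaining. Write

$$
t_i=s_i+f_i,\qquad p_i=s_i/t_i,\qquad |z|=\max\{m,\min(t_1,t_2)\}.
$$

For $m\ge2$, the *$i$-successors* $\sigma_iz$ and $\phi_iz$ are the positions after a success and a failure on arm $i$. Both have $m-1$ stages remaining. Iterated successors are *descendants*.

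At a given position, $P$ and $E$ refer to the model in which the $\theta_i$ are **independent** $\operatorname{Beta}(s_i,f_i)$ variables. The factor $w$ will always be displayed.

Let $\Delta(z)$ be the worth of starting with arm 1 minus the worth of starting with arm 2, each followed by optimal play. Worths are computed with the unnormalized posterior

$$
\mu_z(d\theta)=w(\theta)\prod_i\theta_i^{s_i-1}(1-\theta_i)^{f_i-1}\,d\theta .
$$

Arm 1 is optimal if and only if $\Delta(z)\ge0$. Put $\Delta^\pm=\max(0,\pm\Delta)$. For $m=1$ we have $\Delta(z)=\int\delta\,d\mu_z$, and for $m\ge2$,

$$
\Delta(z)=\Delta^+(\sigma_1z)+\Delta^+(\phi_1z)-\Delta^-(\sigma_2z)-\Delta^-(\phi_2z). \tag{2.1}
$$

This is Berry's recursion; for dependent arms see Lemma 4.1 of Samaranayake (1992). It follows by subtracting from both worths the common worth of the openings "1 then 2" and "2 then 1." In particular, if $\Delta>0$ at all last-stage descendants of $z$, then $\Delta>0$ at $z$ and at all its descendants.

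The next lemma needs no condition on the dependence.

LEMMA 2.1. *Let $m\ge2$. Then $\Delta(\sigma_1z)>\Delta(\sigma_2z)$. Consequently, if $\Delta(z)\ge0$, then at least one of $\Delta(\sigma_1z)$ and $\Delta(\phi_1z)$ is positive.*

PROOF. For $m=2$ the difference is $\int\delta^2d\mu_z>0$. For $m\ge3$ it equals

$$
\sum_{y\in\{\sigma_1z,\phi_1z\}}[\Delta^+(\sigma_1y)-\Delta^+(\sigma_2y)]
+\sum_{y\in\{\sigma_2z,\phi_2z\}}[\Delta^-(\sigma_2y)-\Delta^-(\sigma_1y)].
$$

By induction every term is nonnegative. The term $y=\sigma_1z$ is positive if $\Delta(\sigma_1\sigma_2z)\ge0$, and the term $y=\sigma_2z$ is positive otherwise.

If $\Delta\le0$ at both 1-successors, it follows that $\Delta(\sigma_2z)<0$. Then (2.1) gives $\Delta(z)<0$. □

## 3. Ordering the arms by confidence bounds.

Let $I(p,q)=p\log(p/q)+(1-p)\log\{(1-p)/(1-q)\}$. Its derivative in $q$ is $(q-p)/\{q(1-q)\}$, so

$$
I(p,q')-I(p,q)\ge2(q'-q)^2,\qquad p\le q\le q'<1. \tag{3.1}
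$$

Let $\Gamma(p,u)$ be the solution $q\ge p$ of $I(p,q)=u$, with $\Gamma(1,u)=\Gamma(p,\infty)=1$. This function is nondecreasing in each argument, is continuous on the compact set $[0,1]\times[0,\infty]$, and satisfies

$$
\max(p,1-e^{-u})\le\Gamma(p,u)\le p+\sqrt{u/2}. \tag{3.2}
$$

DEFINITION 3.1. The *index* of arm $i$ at $z$ is $\gamma_i(z)=\Gamma(p_i,t_i^{-1}\log m)$.

Confidence bounds of this kind are due to Lai (1987); see also Cappé et al. (2013). Their closeness to posterior quantiles and to one-armed break-even values is well known [Lattimore (2016), Kaufmann (2018)]. The versions needed here must be uniform over all positions, so proofs are included.

The index has the following *stability* property. Bounded changes in $s_i$, $f_i$ and $\log m$ change $\gamma_i$ by $o(1)$ as $\max(t_i,m)\to\infty$. When $t_i\to\infty$ this follows from uniform continuity of $\Gamma$. When $t_i$ stays bounded, $\gamma_i\to1$.

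Consider one arm and drop its subscript. There is a $c_0=c_0(a)>0$ such that

$$
P(\theta\ge q)\le e^{-tI(p,q)}\quad(q\ge p),\qquad
\frac{P(\theta\in dq)}{dq}\ge c_0e^{-tI(p,q)}\quad(0<q<1). \tag{3.3}
$$

The first is Chernoff's bound applied to the gamma representation of a beta variable, and it has a lower-tail counterpart. The second follows from Stirling's formula.

For bounded $g$ define

$$
U_m(g)=\max_{0\le\tau\le m}E\{\tau g(\theta)\},\qquad
\Lambda_m=\max_{1\le\tau\le m}\frac{E(\tau\theta)}{E\tau},
$$

where $\tau$ ranges over stopping times for the outcomes of this arm.

LEMMA 3.1. *Fix $0<\varepsilon<1$ and $A>0$. The following hold uniformly in $s,f\ge a$.*

(a) *$P(\theta>\gamma+\varepsilon)\le m^{-1-c_1}$ for some $c_1=c_1(\varepsilon)>0$.*

(b) *If $g\ge-A$ everywhere and $g(\theta)\ge\varepsilon$ for $\theta\ge\gamma-\varepsilon$, then $U_m(g)\to\infty$ as $m\to\infty$, uniformly in such $g$.*

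(c) *$\Lambda_m-\gamma\to0$ as $m\to\infty$.*

PROOF. (a) Assume $\gamma+\varepsilon<1$. By (3.1) and (3.3) the probability is at most $m^{-1}e^{-2t\varepsilon^2}$. By (3.2), $t\ge\log m/\log(1/\varepsilon)$.

(b) First,

$$
P(\theta\ge\gamma-\varepsilon/2)\ge \text{const}\cdot m^{-1+\varepsilon/8}.
$$

Indeed, if $p\ge\gamma-\varepsilon/4$, the probability is at least $\varepsilon/4$ because $E\theta=p$. Otherwise, convexity gives $tI(p,q)\le(1-\varepsilon/8)\log m$ on $[\gamma-\varepsilon/4,\gamma-\varepsilon/8]$, and (3.3) applies.

Now take $j=\lceil\log^2m\rceil$ observations. Continue to stage $m$ if their mean is at least $\gamma-3\varepsilon/4$, and stop otherwise. For large $m$, Hoeffding's inequality gives

$$
U_m(g)\ge\tfrac12\varepsilon m\,P(\theta\ge\gamma-\varepsilon/2)-A(j+me^{-j\varepsilon^2/8})\to\infty .
$$

(c) Part (a) gives $\Lambda_m\le\gamma+\varepsilon+m^{-c_1}$. Part (b), with $g(\theta)=\theta-\gamma+2\varepsilon$, gives $\Lambda_m\ge\gamma-2\varepsilon$ for large $m$. □

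The passage to two arms uses an interchange argument of the kind familiar from index theory [Gittins (1979)].

LEMMA 3.2. *Suppose $w\delta\ge g_1(\theta_1)-g_2(\theta_2)$, where $g_1,g_2$ are bounded and $g_2\ge0$. Let $\tau$ attain $U_m(g_1)$ for arm 1. If*

$$
U_m(g_1)>m\,Eg_2(\theta_2)\,E\tau,
$$

*then $\Delta(z)>0$.*

PROOF. If $\nu\le m-1$ is a stopping time, then so is $\nu+1_{\{\nu>j\}}$ for $j=0,\dots,m-2$. These $m-1$ stopping times add up to $m\nu$. Hence $U_{m-1}\le(1-1/m)U_m$.

Generate the outcome sequences of both arms in advance. A strategy that uses arm 1 a total of $N$ times has worth proportional to $mE(w\theta_2)+E(w\delta N)$. Take a nonrandomized strategy starting with arm 2, so that $N\le m-1$. Given the sequence of arm 2, $N$ is a stopping time for arm 1.

Modify this strategy as follows. First use arm 1 for $\tau$ stages and store the outcomes. Then run the original strategy from its beginning, answering its requests for arm 1 from the store while the store lasts, until $m$ actual observations have been made. The new strategy uses arm 1 exactly $\max(N,\tau)$ times. Its gain is proportional to

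$$
E\{w\delta\,(\tau-\tau\wedge N)\}\ge U_m(g_1)-U_{m-1}(g_1)-Eg_2(\theta_2)\,E\tau>0 .
$$

So no strategy starting with arm 2 is optimal. □

PROPOSITION 3.3. *For each $\varepsilon>0$ there is a $K_0=K_0(\varepsilon,a,C)$ such that $|z|\ge K_0$ and $\gamma_1-\gamma_2\ge\varepsilon$ imply $\Delta(z)>0$. The corresponding statement holds with the arms interchanged.*

PROOF. Let $g(\theta_1)=\varepsilon/2$ for $\theta_1\ge\gamma_1-\varepsilon/4$ and $g(\theta_1)=-C$ otherwise. Let $g_2=(C+1)1_{\{\theta_2>\gamma_2+\varepsilon/4\}}$. Then $w\delta\ge(g-r)-g_2$ for every $r\ge0$.

The function $U(r)=U_m(g-r)$ is piecewise linear. For large $m$, Lemma 3.1(b) gives $1\le U(r)\le m$ on $[0,\varepsilon/4]$. At some point of differentiability in this interval, therefore, a maximizing $\tau$ satisfies

$$
E\tau=-U'(r)\le4\varepsilon^{-1}U(r)\log m .
$$

By Lemma 3.1(a), $m\log m\cdot Eg_2\to0$. Thus Lemma 3.2 applies for all $m$ above some $m_0$.

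If $m\le m_0$ and $|z|\to\infty$, then $t_1,t_2\to\infty$ and $\gamma_i-p_i\to0$. Eventually $p_1-p_2\ge\varepsilon/2$ at $z$ and at all its descendants. The beta distributions concentrate, so $E(w\delta)>0$ at all these positions. Hence $\Delta(z)>0$. □

## 4. Comparing a success with a failure.

In Sections 4–6, $G$ is a fixed Lipschitz prior, and constants may depend on it. Let $L\ge1$ be a Lipschitz constant for $\ell$ in each variable.

DEFINITION 4.1. For a bounded nonnegative weight $v$ with positive integral, put

$$
h(z)=\int_0^1v(x)x^{s_1-1}(1-x)^{f_1-1}dx .
$$

Let $E_v$ denote expectation under the normalized integrand, and let $q_v(z)=E_v\theta_1$. For a function $g$ of the position and $m\ge2$, define

$$
W_vg(z)=\frac{g(\sigma_1z)}{h(\sigma_1z)}-\frac{g(\phi_1z)}{h(\phi_1z)} .
$$

The sign of $W_vg(z)$ is that of $(1-q_v)g(\sigma_1z)-q_vg(\phi_1z)$. This gives two rules, which will be used without further comment.

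(i) $W_v\Delta\ge0$ implies both $W_v\Delta^+\ge0$ and $W_v\Delta^-\le0$.

(ii) $W_v\Delta^+\ge0$ remains true for any weight with smaller $q_v$, and $W_v\Delta^-\le0$ remains true for any weight with larger $q_v$.

Since $h(y)=h(\sigma_1y)+h(\phi_1y)$, substitution of (2.1) gives, for $m\ge3$,

$$
\begin{aligned}
W_v\Delta(z)={}&q_v(\sigma_1z)\,W_v\Delta^+(\sigma_1z)+\{1-q_v(\phi_1z)\}\,W_v\Delta^+(\phi_1z)\\
&-W_v\Delta^-(\sigma_2z)-W_v\Delta^-(\phi_2z).
\end{aligned}\tag{4.1}
$$

The weights to be used are

$$
v_\pm(x)=e^{\zeta_1(x)\pm Lx},\qquad v_*(x)=e^{\zeta_1(x)-2Lx},\qquad v_c(x)=v_*(x)1_{\{x>c\}},
$$

where $0<c<1$. Their subscripts are transferred to $W$ and $q$. Likelihood ratio ordering gives

$$
q_*\le q_-\le q_+,\qquad q_c\ge\max(c,q_*). \tag{4.2}
$$

LEMMA 4.1. *Given $\varepsilon>0$, we have $q_c\le q_-$ whenever $p_1\ge c+\varepsilon$ and $t_1$ exceeds a bound depending only on $\varepsilon$ and $G$.*

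PROOF. The derivative in $k$ of the mean under the weight $e^{\zeta_1(x)+kx}$ is the corresponding variance. For $-2L\le k\le-L$ this is at least a constant times $p_1(1-p_1)/(t_1+1)$. Hence $q_--q_*\ge\text{const}\cdot t_1^{-2}$. On the other hand, $q_c-q_*$ is at most the probability of $\{\theta_1\le c\}$ under $v_*$, which is $O(e^{-2t_1\varepsilon^2})$. □

The next lemma is the only place where the Lipschitz condition enters.

LEMMA 4.2. *There are constants $0<\rho<1$ and $c_2\ge1$ with the following properties, where $\omega(t)=c_2t^{-1/2}$. First, $|q_+-p_1|\le\omega(t_1)$. Second, if $m=2$ and $v$ is $v_-$ or $v_*$, then*

$$
W_v\Delta(z)\ge\kappa\int_0^1\big[\rho-\omega(t_1)-(\theta_2-p_1)^+\big]\,
\theta_2^{s_2-1}(1-\theta_2)^{f_2-1}d\theta_2, \tag{4.3}
$$

*where $\kappa>0$ does not depend on $s_2,f_2$. The same holds for $v_+$ with the bracket replaced by*

$$
\rho-\min\{\omega(t_1)+(p_1-\theta_2)^+,\ 1-\theta_2\}. \tag{4.4}
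$$

PROOF. Write $q=q_v$ and $F=\delta w/v(\theta_1)$. Then

$$
W_v\Delta(z)=\frac1{q(1-q)}\int_0^1\operatorname{Cov}_v(\theta_1,F)\,\theta_2^{s_2-1}(1-\theta_2)^{f_2-1}d\theta_2 .
$$

The factor $e^{\zeta_1}$ cancels in $w/v$, so $F$ is Lipschitz in $\theta_1$. Almost everywhere,

$$
\partial_1F=(w/v)\{1+\delta(k+\partial_1\ell)\},
$$

where $k=L,2L,-L$ for $v_-,v_*,v_+$, respectively. The ratio $w/v$ lies between positive constants, and $k+\partial_1\ell$ lies in $[0,3L]$ in the first two cases and in $[-2L,0]$ in the third. For a suitable $\rho$, it follows that $\partial_1F$ is at least a positive constant times $\rho-\delta^-$ for $v_-$ and $v_*$, and at least a positive constant times $\rho-\delta^+$ for $v_+$.

The standard covariance identity gives

$$
\operatorname{Cov}_v(\theta_1,F)=\operatorname{Var}_v(\theta_1)\,E\,\partial_1F(X,\theta_2),
$$

where $X$ has density $x\mapsto E_v\{(\theta_1-q)1_{\{\theta_1>x\}}\}/\operatorname{Var}_v\theta_1$. It remains to show that $|q-p_1|$ and $E|X-p_1|$ are $O(t_1^{-1/2})$.

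The weights are bounded above and below, so $|q-p_1|=O(E|\theta_1-p_1|)=O(t_1^{-1/2})$. For the same reason,

$$
E(X-q)^2=\frac{E_v(\theta_1-q)^4}{3\operatorname{Var}_v\theta_1}
$$

is at most a constant times its value for $v\equiv1$. In that case $X$ is $\operatorname{Beta}(s_1+1,f_1+1)$, and the value is at most $1/t_1$. □

## 5. Monotonicity of the advantage function.

The induction is carried out on sets of positions of the following kind.

DEFINITION 5.1. A position is *settled for arm 1* [*arm 2*] if $\Delta>0$ [$\Delta<0$] there and at all descendants within two steps. A position settled for neither arm is *contested*. A set $\mathcal D$ of positions is a *$K$-domain* if:

(D1) Each $i$-successor of a member is a member or is settled for the arm other than $i$.

(D2) Each contested member has $|z|\ge K$.

(D3) Each member with $m=2$ has $\min(t_1,t_2)\ge K$ or $\max(p_1,p_2)\ge1-1/K$.

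PROPOSITION 5.1. *If $K$ is sufficiently large, then at every member $z$ with $m\ge2$ of every $K$-domain,*

$$
W_-\Delta^+(z)\ge0\qquad\text{and}\qquad W_+\Delta^-(z)\le0. \tag{5.1}
$$

*The inequalities obtained by interchanging the arms also hold.*

The first inequality shows that $\Delta(\phi_1z)>0$ implies $\Delta(\sigma_1z)>0$. By Lemma 2.1, wherever (5.1) holds we have

$$
\Delta(z)\ge0\quad\text{implies}\quad\Delta(\sigma_1z)>0. \tag{5.2}
$$

Note also that either of $W_-\Delta(z)\ge0$ and $W_+\Delta(z)\ge0$ suffices for (5.1).

The proof is by induction on the number of stages remaining, for both arms together. In the rest of this section, limits are taken as $K\to\infty$ and are uniform in the domain, the position and the stage of the induction.

By stability and Proposition 3.3, every contested $z\in\mathcal D$ satisfies

$$
\gamma_1(z)-\gamma_2(z)=o(1). \tag{5.3}
$$

Fix $t_*\ge1$ with $\omega(t_*)\le\rho/16$. Call a contested member *tight* if $t_1\ge t_*$ and $\gamma_1-p_1\le\rho/4$, and *loose* otherwise. There is an $\eta>0$, independent of $K$, such that for large $K$ and loose $z$,

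$$
q_+\le\gamma_1(z)-2\eta\quad\text{at }z,\ \sigma_1z\text{ and }\phi_1z. \tag{5.4}
$$

Indeed, if $t_1\ge t_*$, these means are at most $p_1+2\omega(t_1)\le\gamma_1-\rho/8$. If $t_1<t_*$, they take finitely many values less than 1, whereas $m\ge K$ and so $\gamma_1\to1$.

In the next two lemmas, assume that $z\in\mathcal D$, that $m(z)\ge3$, and that the conclusion of the proposition holds at all members with fewer stages remaining. By (D1), for every $y\in\mathcal D$ with $3\le m(y)\le m(z)$,

$$
W_-\Delta^+\ge0\ \text{ at }\sigma_1y,\phi_1y,\qquad
W_+\Delta^-\le0\ \text{ at }\sigma_2y,\phi_2y. \tag{5.5}
$$

These inequalities involve different weights, so they cannot yet be combined in (4.1). The second will be strengthened at tight positions and the first at loose ones.

LEMMA 5.2. *For large $K$, if $z$ is tight, then $W_*\Delta^-\le0$ at both 2-successors of $z$.*

PROOF. Let $y_0$ be a 2-successor of $z$, and let $y_1,y_2,\dots$ be the positions produced by further observations on arm 2. Put $\Psi=-W_*\Delta^-$.

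If $\Delta(\sigma_1y)\ge0$, then $\Psi(y)\ge0$. We may therefore assume that $\Delta(\sigma_1y_0)<0$. If $\Delta(\sigma_1y)<0$, then $\Psi(y)\ge W_*\Delta(y)$. If in addition $y\in\mathcal D$ and $3\le m(y)\le m(z)$, then (4.1), (4.2) and (5.5) give

$$
\Psi(y)\ge\Psi(\sigma_2y)+\Psi(\phi_2y).
$$

By (D1), the path stays in $\mathcal D$ as long as $\Delta(\sigma_1y_j)<0$. Iterate the last inequality down to $m=2$ and apply (4.3), whose constant $\kappa$ is the same on all paths. Let $Q(\theta_2)$ be the probability, given $\theta_2$, that

$$
\Delta(\sigma_1y_j)<0\qquad\text{for }0\le j\le m(y_0)-2. \tag{5.6}
$$

Write $\gamma=\gamma_1(z)$. By tightness, it suffices to prove

$$
E\big\{Q(\theta_2)\,[\rho/2-(\theta_2-\gamma)^+]\big\}\ge0, \tag{5.7}
$$

where the expectation is taken at $y_0$.

This is immediate if $\gamma\ge1-\rho/2$. Otherwise both indices are bounded away from 1, by (5.3). Then (3.2) and $|z|\ge K$ show that $t_1,t_2\to\infty$. Put

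$$
t=t_2(y_0),\qquad p=p_2(y_0),\qquad u=t^{-1}\log m(y_0),
$$

so that $p\le\Gamma(p,u)=\gamma+o(1)$. We claim that

$$
Q(\theta_2)\ge(\rho/16)e^{-t\rho^2/16}\qquad\text{for }\gamma+\rho/8\le\theta_2\le\gamma+\rho/4. \tag{5.8}
$$

Let $\xi=\rho^2/\{16\log(8/\rho)\}$ and $J=\lceil\xi t\rceil$. Consider the event that the first $J$ outcomes are successes and that the mean $\nu$ of the first $j$ outcomes is at least $\gamma+\rho/16$ for every $j\ge J$. By Hoeffding's inequality the second requirement has probability at least $1/2$, and conditioning on the first can only increase it. So the event has probability at least $(\rho/8)^J/2$. To prove (5.8) we show that it implies (5.6).

During the initial successes, $\sigma_1y_j$ either belongs to $\mathcal D$ or is settled for arm 2. In the former case the version of (5.2) for arm 2 is available by induction. In both cases $\Delta(\sigma_1y_j)<0$ implies $\Delta(\sigma_2\sigma_1y_j)<0$. This gives (5.6) for $j\le J$.

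For $j\ge J$, put $x=\sigma_1y_j$ and $r=j/t\ge\xi$. Then $|x|\to\infty$ and

$$
\gamma_1(x)\le\gamma_1(\sigma_1z)=\gamma+o(1),\qquad p':=p_2(x)=\frac{p+r\nu}{1+r}.
$$

If $r\ge32/\rho$, then $\gamma_2(x)\ge p'\ge\gamma+\rho/32$.

Suppose $r<32/\rho$. Since $m(y_0)\le(j+2)m(x)$ and $\log(j+2)=o(t)$,

$$
\gamma_2(x)\ge\Gamma\{p',u/(1+r)\}-o(1).
$$

Whenever $q:=\Gamma(p,u)<\nu$, we have $\Gamma\{p',u/(1+r)\}>q$. This is clear if $p'>q$. If $p'\le q$, it follows from

$$
I(p',q)<I\Big(\frac{p+rq}{1+r},q\Big)\le\frac{I(p,q)}{1+r}=\frac u{1+r}.
$$

The set of $(p,u,r,\nu)$ with $\xi\le r\le32/\rho$ and $\Gamma(p,u)+\rho/32\le\nu\le1$ is compact. On it, the increase in $\Gamma$ therefore has a positive lower bound depending only on $\rho$.

In either case $\gamma_2(x)-\gamma_1(x)$ exceeds a fixed positive number, and Proposition 3.3 gives $\Delta(x)<0$. This proves (5.8).

By (3.3) and (5.8), the positive contribution to (5.7) is at least

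$$
\text{const}\cdot e^{-t\rho^2/16}e^{-tI(p,\gamma+\rho/4)}.
$$

By (3.1) and (3.3), the absolute value of the negative contribution is at most

$$
P(\theta_2>\gamma+\rho/2)\le e^{-t\rho^2/8}e^{-tI(p,\gamma+\rho/4)}.
$$

Since $t\to\infty$, (5.7) follows. □

LEMMA 5.3. *For large $K$, if $z$ is loose, then $W_+\Delta^+\ge0$ at both 1-successors of $z$.*

PROOF. First, $m=m(z)\to\infty$. For if $m<K$, then $t_1\ge K\ge t_*$, and looseness and (3.2) give $\log m\ge K\rho^2/8$.

Put $J=\lfloor m/2\rfloor$ and $c=\gamma_1(z)-\eta$. By (5.4), $0<c<1$. By stability and (5.3), every position obtained from $z$ by at most $J+1$ observations on arm 1 has

$$
\gamma_2=c+\eta+o(1). \tag{5.9}
$$

Let $y$ be obtained by $j$ such observations, $1\le j\le J$, and suppose that $y$ belongs to $\mathcal D$ or is settled for arm 2. We prove by downward induction on $j$ that

$$
W_c\Delta^+(y)\ge0. \tag{5.10}
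$$

This is trivial if $\Delta(\phi_1y)\le0$. So assume $\Delta(\phi_1y)>0$. Then $y$ is not settled for arm 2, and $y\in\mathcal D$.

Let $j=J$. Proposition 3.3 and (5.9) give $\gamma_1(\phi_1y)\ge c+\eta-o(1)$. By (3.2),

$$
p_1(y)\ge\gamma_1(\phi_1y)-\sqrt{\log m/(2J)}\ge c+\eta/2 .
$$

Since $t_1(y)\ge J\to\infty$, Lemma 4.1 gives $q_c(y)\le q_-(y)$. Thus (5.10) follows from (5.1) at $y$.

Let $j<J$ and apply (4.1) at $y$ with the weight $v_c$. The first two terms are nonnegative by (D1) and the downward induction. It remains to check that $W_c\Delta^-\le0$ at the 2-successors of $y$.

If $y$ is settled for arm 1, these quantities vanish. If $y$ is tight, use Lemma 5.2 and $q_c\ge q_*$. If $y$ is loose, then (5.3), (5.4) and (5.9) give

$$
q_+(y)\le\gamma_1(y)-2\eta=c-\eta+o(1)\le q_c(y),
$$

so (5.5) applies. In every case $W_c\Delta(y)\ge0$, which proves (5.10).

Finally, $q_+\le c\le q_c$ at the 1-successors of $z$, by (5.4). The case $j=1$ of (5.10) gives the lemma. □

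PROOF OF PROPOSITION 5.1. By symmetry it suffices to establish (5.1) at each stage of the induction.

For $m=2$ use (D3) and Lemma 4.2. If $\min(t_1,t_2)\ge K$, then (4.3) gives $W_-\Delta\ge0$ when $p_1\ge p_2$, and (4.4) gives $W_+\Delta\ge0$ when $p_1\le p_2$. If $p_1\ge1-1/K$, then $t_1\ge aK$ and (4.3) applies. If $p_2\ge1-1/K$, then (4.4) applies.

For $m\ge3$ use (4.1) and (5.5). If $z$ is settled for arm 1, the terms in $\Delta^-$ vanish and $W_-\Delta(z)\ge0$. If $z$ is settled for arm 2, the terms in $\Delta^+$ vanish and $W_+\Delta(z)\ge0$. If $z$ is tight, Lemma 5.2 and $q_*\le q_-$ give $W_-\Delta(z)\ge0$. If $z$ is loose, Lemma 5.3 gives $W_+\Delta(z)\ge0$. □

## 6. Staying with a winner.

It remains to find a $K$-domain that optimal play cannot leave.

THEOREM 6.1. *Let $G$ be a Lipschitz prior, as defined by (1.1) and (1.2). There are finite constants $K(G)$ and $n_0(G)$ with the following properties.*

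(a) *Let the horizon be arbitrary. Suppose that each arm has been observed at least $K$ times and at least two stages remain. If an optimal arm is used and yields a success, then it is the unique optimal arm at the next stage.*

(b) *Let $n\ge n_0$. Then the same conclusion holds at every position before the last stage that an optimal strategy can reach. In particular, every optimal strategy stays with a winner throughout.*

PROOF. Fix $K>2$ large enough for Proposition 5.1. The positions with $\min(t_1,t_2)\ge K$ form a $K$-domain, so (a) follows from (5.2).

For (b), choose $0<\varepsilon<a/(2KC)$, then a large $M\ge2K$, and then a large $n_0$. Put $n'=n+a_1+b_1+a_2+b_2$. Let $\mathcal D$ consist of the positions with $t_1+t_2+m=n'$ such that, for both $(i,j)=(1,2)$ and $(i,j)=(2,1)$,

$$
t_j\ge K\qquad\text{or}\qquad t_j+m\ge M\qquad\text{or}\qquad s_i\ge(1-\varepsilon)n'. \tag{6.1}
$$

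The initial position belongs to $\mathcal D$ when $n\ge M$.

An observation on arm 1 preserves (6.1) for $j=1$. Suppose that $z\in\mathcal D$ and that (6.1) fails for $j=2$ at a 1-successor. Then at $z$,

$$
t_2<K,\qquad M\le t_2+m<M+1,\qquad s_1<(1-\varepsilon)n',\qquad t_1>n'-M-1 .
$$

By (3.2), if $M$ and then $n_0$ are large enough, $z$ and all its descendants within three steps satisfy

$$
\gamma_2\ge1-\varepsilon/4,\qquad\gamma_1\le1-\varepsilon/2,\qquad m\ge K_0(\varepsilon/4,a,C).
$$

Hence $\Delta<0$ at all of them. The successor is therefore settled for arm 2, and arm 1 is not optimal at $z$. Together with the symmetric argument, this proves (D1) and shows that optimal play never leaves $\mathcal D$.

Next let $z\in\mathcal D$ and $|z|<K$, say with $t_2<K$. Then $t_2+m<2K$, so $s_1\ge(1-\varepsilon)n'$. At $z$ and all its descendants, $p_1\ge1-\varepsilon$ and $1-p_2\ge a/(2K)$. At all these positions,

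$$
E(w\delta)=E\{w(1-\theta_2)\}-E\{w(1-\theta_1)\}\ge a/(2K)-C\varepsilon>0 .
$$

Thus $z$ is settled for arm 1, which proves (D2). Since $\varepsilon<1/K$, (D3) holds as well. Proposition 5.1 and (5.2) complete the proof. □

REMARK. The decision rule is also monotone at the positions covered by the theorem. By (5.1), if an arm is optimal after a failure on it, then it is optimal after a success on it.

## 7. Failure of the rule for a Hölder density.

In this section $a_i=b_i=1$. The example places a narrow ridge in the prior just above a value of $\theta_1$ at which the arms are almost tied. A run of successes on arm 1 carries the posterior onto the ridge, where arm 2 is better.

LEMMA 7.1. *Let $d>0$, $[q_0-2d,q_0+2d]\subset[1/2,3/4]$ and $0<\varepsilon<1/40$. Let $w_0$ be continuous, with $3/4\le w_0\le5/4$ and $w_0=1$ on the strip $|\theta_1-q_0|\le2d$. For arbitrarily large $n$ there is a function $B$ supported in this strip such that*

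$$
\sup|B|=O(n^{2\varepsilon-1/10}),\qquad\operatorname{Lip}(B)=O(n^{2\varepsilon}),
$$

*and no optimal strategy for $w=w_0+B$ and horizon $n$ stays with a winner.*

PROOF. Put $\lambda=n^{-1/10}$, $R=\lceil\sqrt n\rceil$ and $H=6/d^2$. For a state $y=(s_2,f_2)$ of arm 2, write $E_y$ for expectation and $\Lambda(y)$ for $\Lambda_n$. We shall use the elementary bound

$$
0\le\tau-\tau\wedge m\le(1-m/n)\tau,\qquad \tau\le n,\ m\le n. \tag{7.1}
$$

It implies $0\le\Lambda_{n+1}-\Lambda_n\le1/n$.

*Choice of the horizon.* Let the integer $F$ tend to infinity, put $S=\lceil q_0HF\rceil$, and define

$$
\mathcal Y_0=\{(1,j):1\le j\le F\},\qquad\mathcal Y_1=\{(S,j):F\le j\le(1-q_0)HF\}.
$$

Let $\Lambda^i$ be the minimum of $\Lambda$ over $\mathcal Y_i$. Let $n$ range over the integers with $|1-n^{-1/F}-q_0|\le d$, so that $F\log2\le\log n\le F\log4$. Lemma 3.1(c), the properties of $\Gamma$ and (3.2) give

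$$
\Lambda^0=1-n^{-1/F}+o(1),\qquad q_0-o(1)\le\Lambda^1\le q_0+d/2+o(1).
$$

Thus $\Lambda^0-\Lambda^1-2\lambda$ changes sign over this range, in steps of size $O(1/n)$. Choose $n$ so that, with $p=\Lambda^0$,

$$
\Lambda^1=p-2\lambda+O(1/n).
$$

For $y\in\mathcal Y_0\cup\mathcal Y_1$ with $\Lambda(y)=p+o(1)$, and for stopping times $\tau\le n$,

$$
E_y\{\tau(\theta_2-p)\}\ge-o(1)E_y\tau\quad\text{implies}\quad E_y\tau\le n^{o(1)}. \tag{7.2}
$$

Indeed, for each fixed small $r>0$,

$$
(r-o(1))E_y\tau\le nP_y(\theta_2>p-r)\le e^{5t_2(r+o(1))}.
$$

The last step uses (3.3), Lemma 3.1(c) and the bound $\partial I/\partial q\le5$ for $q\le4/5$. Since $t_2=O(\log n)$ and $r$ is arbitrary, (7.2) follows.

*The perturbation.* Let $\psi$ be continuous and piecewise linear, equal to 1 on $[2,4]$, to 0 outside $[1,5]$, and linear in between. Set

$$
B(\theta)=\lambda n^\varepsilon\,\psi\Big(\frac{\theta_1-p}\lambda\Big)\chi(\theta_2),\qquad
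\chi(\theta_2)=\theta_2-p+n^\varepsilon(1/4-\theta_2)^+ .
$$

This function has the required support and bounds.

*Two tests for the optimal arm.* Consider a position with $t_1\ge R$, $m\ge n-10R$ and arm 2 in state $y$. Put $J=[p_1-\lambda/10,p_1+\lambda/10]$. By (3.1) and (3.3), $P(\theta_1\notin J)$ is smaller than every power of $1/n$.

(T1) If $E_y\{\tau(\theta_2-\theta_1)w\}\le-\lambda/20$ for every fixed $\theta_1\in J$ and every stopping time $1\le\tau\le n$, then $\Delta>0$. To see this, condition on $\theta_1$ and the outcomes of arm 1. Any strategy starting with arm 2 is then seen to be worse than using arm 1 throughout.

(T2) Suppose $(\theta_2-\theta_1)w\ge g(\theta_2)$ for $\theta_1\in J$, where $|g|\le2$. If $E_y(\tau g)\ge(\lambda/20)E_y\tau$ for some $1\le\tau\le n$, then $\Delta<0$. Here (7.1) gives $U_m(g)\ge\lambda/40$, and Lemma 3.2 applies with the arms interchanged and error function $4\cdot1_{\{\theta_1\notin J\}}$.

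In particular, when $w=1$ on $J\times[0,1]$,

$$
\Delta>0\ \text{ if }\ p_1\ge\Lambda(y)+\lambda/4,\qquad
\Delta<0\ \text{ if }\ p_1\le\Lambda(y)-\lambda/4. \tag{7.3}
$$

Suppose now that an optimal strategy stays with a winner. We may take it to be nonrandomized. We prescribe its outcomes in three phases; every finite sequence of outcomes has positive probability.

*First phase.* Arm 1 yields $R$ successes and then failures, and arm 2 yields failures. The phase ends when arm 2 is selected in state $(1,F)$, before that outcome is given.

After the $R$ successes, $p_1$ decreases in steps of at most $1/R$. By (7.3) it never falls below $p-\lambda/2$. So the phase lasts at most $3R$ stages.

Consider the moment when arm 2 is selected in a state $y\in\mathcal Y_0$ with $\Lambda(y)=p$. Proposition 3.3 gives $p_1\le\gamma_1\le p+o(1)$. An arm with no failures has index $1-o(1)$, so arm 1 has already failed and $t_1\ge R$. We claim that $p_1\le p+\lambda/2$.

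Otherwise, for every $\theta_1\in J$ and $1\le\tau\le n$,

$$
E_y\{\tau(\theta_2-\theta_1)w\}\le-0.4\lambda+E_y\{\tau(\theta_2-\theta_1)B\}.
$$

If the left side exceeded $-\lambda/20$, then (7.2) would apply, because $B=o(1)$. Since $\theta_1\ge1/2$ and $E_y(1/4-\theta_2)^+\ge1/32$, we would get

$$
E_y\{\tau(\theta_2-\theta_1)\chi\}\le n^{o(1)}-n^\varepsilon/128<0 .
$$

The left side would then be at most $-0.4\lambda$ after all. Hence (T1) applies, contradicting the selection of arm 2. This proves the claim, and the phase ends with $|p_1-p|\le\lambda/2$.

*Second phase.* Arm 2 yields $S-1$ successes and then failures. The strategy stays on arm 2 until its state is $(S,F)$. By (7.3), it returns to arm 1 at some $y\in\mathcal Y_1$, no later than at a state attaining $\Lambda^1$. At that moment, again by (7.3),

$$
p-3\lambda\le\Lambda(y)\le p+\lambda .
$$

*Third phase.* Arm 1 yields successes, so the strategy stays on it. Within $R$ stages $p_1$ enters $[p+2.5\lambda,p+3.5\lambda]$. There $w=1+\lambda n^\varepsilon\chi$ on $J\times[0,1]$. Take

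$$
g=(\theta_2-p-4\lambda)(1+\lambda n^\varepsilon\chi),
$$

and let $\tau$ attain $\Lambda(y)$. Then

$$
E_y(\tau g)\ge-11\lambda E_y\tau+\lambda n^\varepsilon\big\{\operatorname{Var}_y\theta_2-n^{1+\varepsilon}P_y(\theta_2<1/4)\big\}.
$$

The mean of $y$ lies in $[q_0,p+\lambda]$, and $HF/2\le t_2\le HF+1$. So the variance is at least a constant times $1/\log n$, and $P_y(\theta_2<1/4)\le n^{-2}$. By (7.2), $E_y\tau\le n^{o(1)}$. Therefore $E_y(\tau g)\ge\lambda E_y\tau$, and (T2) shows that arm 1 is not optimal. This is a contradiction. □

THEOREM 7.2. *There is a prior density on $[0,1]^2$, bounded away from zero and Hölder continuous of every order less than one, such that for infinitely many horizons no optimal strategy stays with a winner.*

PROOF. Start with $w=1$ and apply Lemma 7.1 successively on disjoint strips, with $\varepsilon_k=1/(50k)$. This produces increasing horizons $n_k$ and perturbations $B_k$. By interpolation, the Hölder norm of $B_k$ of order $1-1/k$ is

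$$
O\big(n_k^{\,2\varepsilon_k-1/(10k)}\big),
$$

which tends to zero as $n_k\to\infty$. Choose $n_k$ so that this norm is at most $2^{-k-2}$.

For a fixed horizon there are finitely many nonrandomized strategies, and their worths are continuous in $w$ in the uniform norm. The failure of the rule at horizon $n_k$ therefore persists under sufficiently small changes of $w$. Choose all later perturbations small enough, in total, to preserve it. Then $1+\sum_kB_k$, after normalization, is the required density. □

REMARK. The partial sums in this construction define Lipschitz priors. Hence $n_0(G)$ in Theorem 6.1 cannot be chosen independently of $G$, even among Lipschitz priors with $a_i=b_i=1$ and $3/4\le w\le5/4$.

## REFERENCES

BERRY, D. A. (1972). A Bernoulli two-armed bandit. *Ann. Math. Statist.* **43** 871–897.

BERRY, D. A. and FRISTEDT, B. (1985). *Bandit Problems: Sequential Allocation of Experiments.* Chapman and Hall, London.

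BRADT, R. N., JOHNSON, S. M. and KARLIN, S. (1956). On sequential designs for maximizing the sum of $n$ observations. *Ann. Math. Statist.* **27** 1060–1074.

CAPPÉ, O., GARIVIER, A., MAILLARD, O.-A., MUNOS, R. and STOLTZ, G. (2013). Kullback–Leibler upper confidence bounds for optimal sequential allocation. *Ann. Statist.* **41** 1516–1541.

GITTINS, J. C. (1979). Bandit processes and dynamic allocation indices. *J. Roy. Statist. Soc. Ser. B* **41** 148–177.

KAUFMANN, E. (2018). On Bayesian index policies for sequential resource allocation. *Ann. Statist.* **46** 842–865.

KOLONKO, M. and BENZING, H. (1985). On monotone optimal decision rules and the stay-on-a-winner rule for the two-armed bandit. *Metrika* **32** 395–407.

LAI, T. L. (1987). Adaptive treatment allocation and the multi-armed bandit problem. *Ann. Statist.* **15** 1091–1114.

LATTIMORE, T. (2016). Regret analysis of the finite-horizon Gittins index strategy for multi-armed bandits. In *Proceedings of the 29th Conference on Learning Theory.* arXiv:1511.06014.

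SAMARANAYAKE, K. (1992). Stay-with-a-winner rule for dependent Bernoulli bandits. *Ann. Statist.* **20** 2111–2123.

YU, Y. (2011). Structural properties of Bayesian bandits with exponential family distributions. arXiv:1103.3089.
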